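# A SHORT CONVERGENCE PROOF FOR THE SLP ALGORITHM OF GOMES AND SENNE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential linear programming (SLP) is a common tool in topology optimization. Gomes and Senne gave a global convergence theorem for a trust region SLP method, applied to smooth problems with equality constraints and finite bounds. This paper gives a short, self-contained proof of that theorem. When the restoration step minimizes the $\ell_1$ norm of the linearized constraints, every limit point of the iterates is stationary for the infeasibility. If all limit points are feasible and regular, then all of them, and not just one, are KKT points. The original pseudocode replaces the $\ell_1$ problem by a phase 1 linear program, described there as equivalent. With that program, our second result still holds, and so does the first if there is one equality constraint. An example shows that the first result can fail with two.

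**Mathematical subject classification:** Primary: 65K05; Secondary: 90C55.

**Key words:** Sequential linear programming – Trust regions – Penalty parameters – Global convergence theory.

## 1. Introduction

Discretized topology optimization problems have many bounded variables and few other constraints, often just a limit on the volume. Their size favors methods that use only first derivatives. Gomes and Senne [6] designed one such method, an SLP algorithm that combines a trust region with the nonmonotone penalty parameter of Gomes, Maciel and Martínez [5].

The main result of [6] is its Theorem 3.14. It says that the limit points of the iterates are stationary for the infeasibility and that, if they are all feasible and regular, one of them is a KKT point. The proof, modeled on [5], is the only one we know for this algorithm, and it runs through ten intermediate results. Most of them serve to show that the penalty parameter would tend to zero in the presence of a nonstationary limit point, and then to refute this by comparing successive rejected steps.

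In this paper, we replace that analysis by two facts. The first is that the iterates cannot cluster at a point near which the predicted reduction is at least a fixed multiple of the trust region radius. The second is a single inequality for the linear model, valid near regular points. With the zero direction, this inequality keeps the penalty parameter away from zero. With a descent direction, it gives the reduction required by the first fact. Projected gradients and estimates of the length of the restoration step are not needed, and we find that *every* limit point is a KKT point when all are feasible and regular.

Several ingredients are borrowed. The summation in Lemma 3.1 is that of [5, 6]. Lemma 3.2 adapts the usual trust region argument that bounds the distance traveled by the decrease obtained (e.g. Conn, Gould and Toint [3]). Controlling the penalty parameter by a regularity assumption is a familiar strategy; see Byrd et al. [2] for methods based on linear programming, and Fischer and Friedlander [4] for inexact restoration, whose merit function theory was revisited by Birgin et al. [1]. Lemma 3.4 is a linearized form of exact penalization (e.g. Han and Mangasarian [7]). Our contribution is that inequality, which covers both kinds of step taken by the algorithm, and the resulting proof.

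The statement itself needs one correction. In [6], the restoration step is introduced as the solution of an $\ell_1$ problem, which the pseudocode replaces by a phase 1 problem said to be equivalent. The two are not equivalent in general. We prove the whole theorem for the $\ell_1$ problem. For the phase 1 problem, we prove the assertion on KKT points in general, and the whole theorem when there is one equality constraint, as in the applications of [6]. With two constraints, the remaining assertions are false for that version.

Section 2 fixes the problem and the notions of stationarity. Section 3 describes the method and proves the theorem. The counterexample is given in Section 4, and Section 5 closes the paper.

## 2. Problem formulation

We deal with the problem

$$
\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in X=\{x\in\mathbb R^n \mid x_l\le x\le x_u\}, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous first derivatives. As in [6], $x_l,x_u\in\mathbb R^n$, so $X$ is compact. To exclude a trivial case, let $D=\|x_u-x_l\|_\infty>0$. Denoting by $A(x)$ the Jacobian of $c$, we measure the infeasibility and its model by

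$$
\varphi(x)=\|c(x)\|_1,\qquad M(x,s)=\|c(x)+A(x)s\|_1 .
$$

A point $x\in X$ is *$\varphi$-stationary* if it satisfies the first order conditions for minimizing $\varphi$ on $X$, that is, if

$$
M(x,y-x)\ge\varphi(x)\quad\text{for all } y\in X .
$$

A feasible point $x$ is *stationary* for (1) if it satisfies the KKT conditions. By linear programming duality, this happens exactly when no $y\in X$ satisfies

$$
A(x)(y-x)=0,\qquad \nabla f(x)^T(y-x)<0. \tag{2}
$$

A feasible point $x$ is *regular* if $0$ is interior to the set $A(x)(X-x)$. This is the condition of Robinson [8]. The term is not defined in [6], and customarily means that the gradients of the equality constraints and of the active bounds are linearly independent. Our condition is weaker: under linear independence, the columns of $A(x)$ that correspond to variables strictly between their bounds span $\mathbb R^m$.

To quantify regularity, define on $X$ the function

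$$
\sigma(x)=\min_{\|u\|_\infty=1}\ \max_{y\in X}\ u^TA(x)(y-x)
$$

(put $\sigma\equiv1$ if $m=0$). It is continuous, because the minimum and the maximum are taken over fixed compact sets, and it is positive at regular points. The inner maximum is the support function of the compact convex set $A(x)(X-x)$, so the separation theorem gives

$$
\{r\in\mathbb R^m \mid \|r\|_1\le\sigma(x)\}\subset A(x)(X-x). \tag{3}
$$

## 3. Sequential linear programming

### 3.1. Description of the method

Iteration $k$ of the method of [6] consists of one or more *trials* at the point $x=x^{(k)}$, the last of which is accepted. Write $A=A(x)$, $c=c(x)$, $g=\nabla f(x)$ and

$$
S(\delta)=\{s \mid x+s\in X,\ \|s\|_\infty\le\delta\}.
$$

A trial with radius $\delta$ begins by computing a solution $s_n$ of the restoration problem

$$
\min\ M(x,s)\quad\text{s.t.}\quad s\in S(0.8\delta). \tag{R}
$$

This is problem (6) of [6]. The phase 1 problem (7) of [6] minimizes the sum of artificial variables $z\ge0$ subject to $As+Ez=-c$ and $s\in S(0.8\delta)$, where $E$ has one column $-\operatorname{sign}(c_i)e_i$ for each $c_i\neq0$. Eliminating $z$, it becomes

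$$
\min\ M(x,s)\quad\text{s.t.}\quad s\in S(0.8\delta),\quad (c+As)_i\in\{tc_i \mid t\ge0\}\ \text{ for all } i. \tag{R$'$}
$$

Unless stated otherwise, everything below holds for both (R) and (R′).

If $M(x,s_n)>0$, the trial step is $s_c=s_n$. Otherwise, $s_c$ solves

$$
\min\ g^Ts\quad\text{s.t.}\quad As+c=0,\quad s\in S(\delta). \tag{4}
$$

The step is judged by the merit function $\psi(x,\theta)=\theta f(x)+(1-\theta)\varphi(x)$, where $\theta\in(0,1]$. The predicted and actual reductions are

$$
P^{opt}_{red}=-g^Ts_c,\qquad P^{fsb}_{red}=\varphi(x)-M(x,s_c)=\varphi(x)-M(x,s_n)\ge0,
$$

$$
P_{red}=\theta P^{opt}_{red}+(1-\theta)P^{fsb}_{red},\qquad A_{red}=\psi(x,\theta)-\psi(x+s_c,\theta).
$$

Given $N\ge0$, the penalty parameter is obtained from

$$
\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad \theta_k^{large}=(1+\omega_k)\,\theta_k^{min},\qquad \omega_k=\frac{N}{(k+1)^{1.1}},
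$$

$$
\theta^{sup}=\sup\{\theta\in[0,1] \mid P_{red}\ge0.5P^{fsb}_{red}\}.
$$

**Algorithm 1.** Take $x^{(0)}\in X$, an initial radius $\delta=\delta_{init}\ge\delta_{min}>0$, $\theta_{max}=1$ and $k=0$. Repeat the following trial.

1. Compute $s_n$ and $s_c$, and set $\theta=\min\{\theta_k^{large},\theta^{sup},\theta_{max}\}$.
2. If $A_{red}<0.1P_{red}$, reject the step. Set $\delta\leftarrow\max\{0.25\|s_c\|_\infty,\,0.1\delta\}$ and $\theta_{max}\leftarrow\theta$.
3. Otherwise, accept it. Set $x^{(k+1)}=x^{(k)}+s_c$, $\theta_k=\theta$ and $\delta_k=\delta$. Then set $\delta\leftarrow\min\{2.5\delta,D\}$ if $A_{red}\ge0.5P_{red}$, and $\delta\leftarrow\delta_{min}$ if not. Finally, set $\theta_{max}\leftarrow1$ and $k\leftarrow k+1$.

As in [6], the method stops at a stationary point of (1), at an infeasible $\varphi$-stationary point, or at a feasible point that is not regular. From now on, we suppose that it generates an infinite sequence $\{x^{(k)}\}$.

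The requirement $\theta>0$ is part of the definition of the method in [6]. With (R) it is automatic, since $\theta^{sup}=0$ would need $P^{fsb}_{red}=0$ and $P^{opt}_{red}<0$. At a feasible point, $s=0$ is feasible for (4), so $P^{opt}_{red}\ge0$. At an infeasible point, $P^{fsb}_{red}=0$ implies $\varphi$-stationarity, by the convexity of $M(x,\cdot)$, and the method would have stopped.

Every trial has three elementary properties. First, $P_{red}$ is affine in $\theta$, and the inequality that defines $\theta^{sup}$ holds at $\theta=0$. Hence it holds on $[0,\theta^{sup}]$, and

$$
P_{red}\ge0.5P^{fsb}_{red}\ge0,\qquad P_{red}\ge\theta P^{opt}_{red}. \tag{5}
$$

Second, the Lipschitz continuity of the derivatives gives a constant $L>0$, the same for all trials, such that

$$
|A_{red}-P_{red}|\le L\delta^2. \tag{6}
$$

Third, no radius exceeds $\Delta=\max\{\delta_{init},D\}$. Since $X-x$ is convex and contains $0$, it follows that

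$$
\tau(X-x)\subset2\tau(X-x)\subset S(0.8\delta),\qquad\text{where }\ \tau=0.4\,\delta/\Delta. \tag{7}
$$

### 3.2. A test that excludes limit points

Let $P_{red}^{(k)}$ be the predicted reduction of the trial accepted at iteration $k$.

**Lemma 3.1.** *The series $\sum_k P_{red}^{(k)}$ converges.*

*Proof.* Adding a constant to $f$ does not change the algorithm, so we may suppose that $0\le f-\varphi\le C$ on $X$. Then $\psi=\varphi+\theta(f-\varphi)\ge0$. Since $\theta_{k+1}\le(1+\omega_{k+1})\theta_k\le\theta_k+\omega_{k+1}$, we have

$$
\psi(x^{(k+1)},\theta_{k+1})\le\psi(x^{(k+1)},\theta_k)+C\omega_{k+1}\le\psi(x^{(k)},\theta_k)-0.1P_{red}^{(k)}+C\omega_{k+1}.
$$

Sum over $k$, recalling that $\sum_k\omega_k<\infty$ and $P_{red}^{(k)}\ge0$. □

**Lemma 3.2.** *Let $x^*\in X$. Suppose that there are $\alpha,\rho>0$ and $k_0$ such that $P_{red}\ge\alpha\delta$ in every trial of every iteration in*

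$$
J=\{k\ge k_0 \mid \|x^{(k)}-x^*\|_\infty\le2\rho\}.
$$

*Then $x^*$ is not a limit point of $\{x^{(k)}\}$.*

*Proof.* By Lemma 3.1, $\sum_{k\in J}\delta_k<\infty$. If $x^*$ is a limit point, we can choose $k_1\ge k_0$ with

$$
\|x^{(k_1)}-x^*\|_\infty\le\rho\qquad\text{and}\qquad\sum_{k\in J,\ k\ge k_1}\delta_k\le\rho .
$$

Since $\|x^{(k+1)}-x^{(k)}\|_\infty\le\delta_k$, induction shows that every $k\ge k_1$ belongs to $J$. Therefore $\delta_k\to0$.

Now consider a trial of an iteration $k\ge k_1$. If it is rejected, (6) gives

$$
L\delta^2\ge P_{red}-A_{red}>0.9P_{red}\ge0.9\alpha\delta ,
$$

so the next radius, which is at least $0.1\delta$, exceeds $0.09\alpha/L$. If it is accepted, the next radius is at least $\min\{\delta,D,\delta_{min}\}$. Thus $\delta_k\ge\min\{\delta_{k_1},D,\delta_{min},0.09\alpha/L\}>0$ for all $k\ge k_1$, a contradiction. □

### 3.3. The iterates cluster only at $\varphi$-stationary points

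This is the only part of the proof that distinguishes (R) from (R′).

**Lemma 3.3.** *If Algorithm 1 uses (R), or uses (R′) with $m=1$, then every limit point of $\{x^{(k)}\}$ is $\varphi$-stationary.*

*Proof.* When $m=1$, every solution of (R′) solves (R). Indeed, if $s\in S(0.8\delta)$ violates the additional constraint, then $M(x,ts)=0$ for some $t\in[0,1)$, so both optimal values are zero. Hence it suffices to consider (R).

Suppose that $x^*\in X$ is not $\varphi$-stationary. By continuity, there are $y\in X$ and $\varepsilon>0$ such that $\varphi(x)-M(x,y-x)\ge\varepsilon$ for all $x\in X$ near $x^*$. In any trial at such a point, $\tau(y-x)$ is feasible for (R), by (7). From (5) and the convexity of $M(x,\cdot)$, we get

$$
2P_{red}\ge P^{fsb}_{red}\ge\varphi(x)-M(x,\tau(y-x))\ge\tau\varepsilon=(0.4\,\varepsilon/\Delta)\,\delta .
$$

By Lemma 3.2, $x^*$ is not a limit point. □

### 3.4. Regularity makes the limit points critical

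Fix $G>0$ with $G\ge\Delta\max_{x\in X}\|\nabla f(x)\|_1$. In every trial,

$$
|g^Td|\le G\ \text{ for all } d\in X-x,\qquad |P^{opt}_{red}|\le G\delta/\Delta=2.5\,G\tau. \tag{8}
$$

The next lemma is the central estimate.

**Lemma 3.4.** *Let $\bar\sigma>0$ and $\mu=7G/\bar\sigma$. In any trial at a point $x$ with $\sigma(x)\ge\bar\sigma$, and for any $d\in X-x$ with $\|Ad\|_1\le\bar\sigma/2$, we have*

$$
P^{opt}_{red}+\mu P^{fsb}_{red}\ \ge\ \tau\left(-g^Td-\mu\|Ad\|_1\right). \tag{9}
$$

*Proof.* Write $K=X-x$. By (3) and scaling, each $r\in\mathbb R^m$ has a *correction*, that is, a vector $w\in(\|r\|_1/\bar\sigma)K$ with $Aw=-r$.

Suppose first that $\|c\|_1\le\tau\bar\sigma/2$, and let $w$ be a correction of $r=c+\tau Ad$. Since $\|r\|_1\le\tau\bar\sigma$, the step $s=\tau d+w$ lies in $\tau K+\tau K=2\tau K$, and it satisfies $As+c=0$. By (7), $s$ is feasible for (R), (R′) and (4). Therefore $P^{fsb}_{red}=\|c\|_1$ and $s_c$ solves (4). Using (8), we obtain

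$$
P^{opt}_{red}\ge-g^Ts\ge-\tau g^Td-\frac{G}{\bar\sigma}\|r\|_1\ge-\tau g^Td-\mu\left(P^{fsb}_{red}+\tau\|Ad\|_1\right),
$$

which is (9).

Suppose now that $\|c\|_1>\tau\bar\sigma/2$. Put $\lambda=\tau\bar\sigma/(2\|c\|_1)\in(0,1)$, and let $w$ be a correction of $\lambda c$. Then $w\in(\tau/2)K$ and $c+Aw=(1-\lambda)c$, so $w$ is feasible for (R) and (R′). Hence $P^{fsb}_{red}\ge\lambda\|c\|_1=\tau\bar\sigma/2$, and (8) gives

$$
P^{opt}_{red}+\mu P^{fsb}_{red}\ge-2.5\,G\tau+3.5\,G\tau=G\tau\ge-\tau g^Td .
$$

Again, (9) follows. □

**Lemma 3.5.** *If all limit points of $\{x^{(k)}\}$ are feasible and regular, then each of them is stationary for (1).*

*Proof.* The function $\sigma$ is continuous on the compact set $X$ and positive at every limit point. So there are $\bar\sigma>0$ and $k_0$ such that $\sigma(x^{(k)})\ge\bar\sigma$ for $k\ge k_0$. We consider only trials of these iterations, and apply Lemma 3.4 twice.

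Taking $d=0$, we get $P^{opt}_{red}\ge-\mu P^{fsb}_{red}$. Thus, for any $\theta\in[0,1]$,

$$
\theta P^{opt}_{red}+(1-\theta)P^{fsb}_{red}\ge\big(1-(1+\mu)\theta\big)P^{fsb}_{red},
$$

which shows that $\theta^{sup}\ge1/(2+2\mu)$. The other two terms in the minimum that defines $\theta$ are no smaller than the least of $1$ and the values of $\theta$ used in accepted trials or earlier in the same iteration. By induction on the trials,

$$
\theta\ge\bar\theta:=\min\{\theta^{min}_{k_0},\ 1/(2+2\mu)\}>0 .
$$

Now suppose that a limit point $x^*$ is not stationary, and let $y\in X$ satisfy (2) at $x^*$. Take $d=y-x$. As $x\to x^*$, the vector $A(x)d$ tends to zero and $\nabla f(x)^Td$ tends to a negative number. So there is $\varepsilon>0$ such that, for all $x\in X$ near $x^*$,

$$
\|Ad\|_1\le\bar\sigma/2\qquad\text{and}\qquad-g^Td-\mu\|Ad\|_1\ge\varepsilon .
$$

In every trial at such a point, (5) and (9) give

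$$
\left(1/\bar\theta+2\mu\right)P_{red}\ge P^{opt}_{red}+\mu P^{fsb}_{red}\ge\tau\varepsilon=(0.4\,\varepsilon/\Delta)\,\delta .
$$

This contradicts Lemma 3.2. □

**Theorem 3.6.** *Let $\{x^{(k)}\}$ be an infinite sequence generated by Algorithm 1 for problem (1), with the restoration problem (R). Then:*

1. *Every limit point of $\{x^{(k)}\}$ is $\varphi$-stationary.*
2. *If all limit points are feasible and regular, then there is a limit point that is stationary for (1), and in fact every limit point is.*
3. *If all $\varphi$-stationary points are feasible and regular, then a subsequence of $\{x^{(k)}\}$ converges to a feasible, regular and stationary point of (1).*

*With (R′) in place of (R), assertion 2 holds for every $m$, and assertions 1 and 3 hold for $m=1$.*

*Proof.* Limit points exist because $X$ is compact. Assertion 1 is Lemma 3.3, assertion 2 is Lemma 3.5, and together they imply assertion 3. □

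Theorem 3.14 of [6] lists two hypotheses, H1 and H2. The first, boundedness of the iterates, follows from the compactness of $X$. The second is not formulated in the text of [6] that we used, and our proof needs no additional hypothesis. Note also that we did not suppose that each iteration starts with $\delta\ge\delta_{min}$. Lemma 3.13 of [6] uses this property, although step 3 does not guarantee it. Our proof is unchanged if step 3 is modified to enforce it by raising $\delta$ to $\delta_{min}$ when necessary.

## 4. The phase 1 problem

We now show that assertions 1 and 3 fail for (R′) when $m=2$, so the restriction in Theorem 3.6 cannot be removed. The example is modeled on the one devised by Wächter and Biegler [9] for interior point methods. Let $x=(u,v)$ and

$$
f\equiv0,\qquad c(x)=(u^2-v,\ u+1),\qquad X=[-2,2]\times[0,2].
$$

The only feasible point is $(-1,1)$. It is interior to $X$ and has a nonsingular Jacobian, so it is regular. It is also the only $\varphi$-stationary point:

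- if $u\le0$, then $y=(-1,-u^2-2u)\in X$ gives $M(x,y-x)=0$;
- if $u>0$, then $y=(u/2,0)\in X$ gives $M(x,y-x)=1+u/2<\varphi(x)$.

Thus the hypothesis of assertion 3 holds.

Start from $x^{(0)}=(1,0)$ with $\delta_{init}=\delta_{min}=1$, and consider a trial at $(u,0)$ with $0<u\le1$ and $\delta\ge1$. The constraints of (R′) include $s_2\ge0$ and $u^2+2us_1-s_2\ge0$, which force $s_1\ge-u/2$. Hence $M(x,s)\ge1+u/2$, with equality only for $s=(-u/2,0)$. This step is feasible for (R′), so it equals $s_n$ and $s_c$.

We have $\theta=1/2$ and $P^{fsb}_{red}=u^2+u/2$, while $\varphi$ decreases by $3u^2/4+u/2$. Therefore $A_{red}\ge0.75P_{red}$, the step is accepted, and the next radius is again at least $1$. By induction, $x^{(k)}=(2^{-k},0)$. The limit $(0,0)$ is neither feasible nor $\varphi$-stationary.

## 5. Conclusions and future work

We have derived the convergence theorem of Gomes and Senne from one test for limit points and one inequality for the linear model. When all limit points are feasible and regular, the argument also shows that the penalty parameter stays away from zero and that each limit point is a KKT point.

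For problems with several equality constraints, an implementation should solve (R) rather than (R′). This is still a linear program, with two artificial variables per constraint.

One question is left open. Lemma 3.5 uses the regularity of all limit points to bound the penalty parameter. We do not know whether a feasible and regular limit point must be stationary when other limit points of the same sequence are infeasible or not regular.
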